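\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\di}[1]{\langle #1\rangle}
\newcommand{\bw}{\bar{w}}

\begin{document}

\title{The Least Core of a Weighted Voting Game\\
Is Proportional to the Weights\\
Unless They Have an Approximate Divisor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we prove that the least core of a weighted voting game
consists of the normalized weight vector alone, unless the weights have an
approximate divisor. Let $U$ be the largest (integer) weight and let
$\delta>0$ be the distance of the relative quota from $\{0,1\}$.
An approximate divisor is a real number $d\in[2,2U]$ such that rounding all the
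quotients $w_i/d$ to integers causes a total error below
$C\delta^{-1}\log_2(2U)$, where $C$ is a large absolute constant.
This threshold is optimal up to the value of $C$.
The weights need not be random or repeated, and they may be exponential in
the number of players. We also bound the distance of the least core from
the weights when only small approximate divisors exist, and we extend the
main theorem to vector weighted voting games.
\end{abstract}

\section{Introduction}

This paper concerns the relation between weights and payoffs in
\emph{weighted voting games}. In such a game, each of $n$ players holds an
integer weight $w_i$, and a proposal passes when its supporters hold at
least $q$ of the total weight $W$. We write $U$ for the largest weight,
$\bw=w/W$ for the normalized weight vector, and
$\delta=\min\{q/W,1-q/W\}$.

The \emph{least core}~\cite{MPS} is the set of payoff vectors that minimize
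the largest dissatisfaction of a coalition, and the
\emph{nucleolus}~\cite{Sch} is a refinement of it. Both are hard to compute
for weighted voting games, and both can be computed in pseudo polynomial
time~\cite{EGGW,Pas}. Tanaka and Matsui~\cite{TM} gave an LP of size
$\mathrm{O}(nW)$ for the least core. In their experiments, the solver
usually returned $\bw$ itself once there were more than about a dozen players.
This happened for the US Electoral College, for the EU Council, and for all of
their random games with 18 players. It raises the question of what
can prevent the least core from being $\{\bw\}$.

Proportionality has long been studied for homogeneous games~\cite{Pel,PR}.
For general games, the strongest results we know are due to Kurz, Napel, and
Nohn~\cite{KNN}. They proved that the nucleolus is within $\ell_1$-distance
$2U/(\delta W)$ of $\bw$, and that it equals $\bw$ if
\begin{equation}\label{eq:knn}
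 \delta m^{\circ}>2tU^2 ,
\end{equation}
where $t$ is the number of different weights and $m^\circ$ is the number of
players having the rarest weight. This requires more than $t^2U^2$ players,
and it fails whenever some weight occurs only once.

In this paper, we show that every failure of proportionality has an
arithmetic cause. Let $\di{a}$ be the distance from a real number $a$ to the
nearest integer, and let
\[
 \rho(d)=\textstyle\sum_{i=1}^n\di{w_i/d}
\]
be the total rounding error when the weights are measured in units of $d$.
Our main result (Theorem~\ref{thm:main}) states that, for $0<q<W$ and
$C=10^5$, \emph{the least core is $\{\bw\}$ provided that}
\begin{equation}\label{eq:main}
 \rho(d)\ \ge\ \frac{C\log_2(2U)}{\delta}
 \qquad\mbox{\emph{for every real} } d\in[2,2U].
\end{equation}
The threshold is optimal up to a constant factor, jointly in $U$ and $\delta$
(Theorem~\ref{thm:tight}). If the inequality holds only for $d\in[D,2U]$, then
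the least core is within distance $\mathrm{O}(D/(\delta W))$ of $\bw$, so
$D$ takes the place of $U$ in the bound of~\cite{KNN}.

For coprime weights, it follows that $\delta m^\circ\ge 4CU\log_2(2U)$ can
replace~(\ref{eq:knn}). For distinct weights, it suffices that each integer
$g\ge2$ fails to divide at least $\sqrt{32C\delta^{-1}U\log_2(2U)}$ of them.
Arbitrary weights satisfy~(\ref{eq:main}) with high probability after a
random perturbation of relative size $\mathrm{O}(\log U/(\delta n))$, as long
as the perturbation takes at least two values.
Condition~(\ref{eq:main}) with $3C$ in place of $C$ also implies that $w$ is
the unique minimum-sum integer representation of the game.
These are results about large games. At $d=2U$,
condition~(\ref{eq:main}) reads $\delta W\ge2CU\log_2(2U)$, so with our
constant it does not cover the particular instances in~\cite{TM}.

The main step is a theorem on subset sums. The circle method yields criteria
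in terms of the \emph{squared} errors $\sum_i\di{w_i/d}^2$~\cite{Cas,AF},
which also underlie the least common denominator of Rudelson and
Vershynin~\cite{RV}. Erd\H{o}s proposed a first-power version of Cassels'
criterion for infinite sequences. The difference matters here: for $m$ copies
each of $U-1$ and $U$, the squared errors at $d=U$ sum to $m/U^2$, while
$\rho(U)=m/U$. Structure theorems based on generalized arithmetic
progressions~\cite{SV,CFP} apply when $n$ is at least a fixed power of $U$.
They have recently led to almost linear time algorithms for subset
sum~\cite{CMZ,JM}, where~\cite{CMZ} combines them with lattice flatness in
bounded dimension. Our argument works down to $n$ of order $\log U$.

We use three earlier ideas. Following the growth of a set of subset sums
one element at a time goes back to Erd\H{o}s and Heilbronn~\cite{EH}.
Lemma~\ref{lem:smooth} is a discrete form of an inequality of Bobkov,
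Chistyakov, and G\"otze~\cite[Proposition~4.1]{BCG} on Fisher information,
and we follow their reduction to intervals. Repairing a rounded knapsack
solution with reserved items appears in Rothvo{\ss} and Sanit\`a~\cite{RS}
and in~\cite{CMZ}. In Section~\ref{sec:vector}, we apply the same method to
intersections of several weighted voting games.

\section{Notations and Definitions}

Let $N=\{1,\ldots,n\}$, and write $x(S)=\sum_{i\in S}x_i$ for $x\in\Real^N$
and $S\subseteq N$. A weighted voting game $[q;w_1,\ldots,w_n]$ consists of
positive integers, and a coalition $S$ \emph{wins} if $w(S)\ge q$. We put
\[
 W=w(N),\quad U=\max_i w_i,\quad \theta=q/W,\quad
 \delta=\min\{\theta,1-\theta\},
\]
and always assume $0<q<W$. Logarithms are to base $2$, and $C=10^5$.
A real number $d\in[2,2U]$ that violates the inequality in~(\ref{eq:main}) is
an \emph{approximate divisor}. The function $\di{\cdot}$ is even,
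$1$-periodic and subadditive.

As in~\cite{TM}, a \emph{pre-imputation} is a vector $x\ge0$ with $x(N)=1$.
Its largest excess is
\[
 \varepsilon(x)=\max\{1-x(S)\mid S\mbox{ wins}\}.
\]
The \emph{least core value} $\varepsilon^*$ is the minimum of
$\varepsilon(x)$ over all pre-imputations, and the \emph{least core} is the
set of minimizers. It contains the nucleolus when no single player wins,
which is the case under~(\ref{eq:main}). If $q^*$ is the smallest weight of a
winning coalition, then
\begin{equation}\label{eq:upper}
 \varepsilon^*\le\varepsilon(\bw)=1-q^*/W\le1-\theta .
\end{equation}
We record a standard consequence of duality.

\begin{lemma}\label{lem:dual}
If $\bw$ is in the least core, then there is a random coalition $S$ such
that $w(S)=q^*$ always holds and $\Pr(i\in S)=q^*/W$ for all $i\in N$.
\end{lemma}

\begin{proof}
By the minimax theorem, there is a random winning coalition $S$ with
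$\Pr(i\in S)\le1-\varepsilon^*=q^*/W$ for all $i$. Then
$q^*\le\E\,w(S)\le q^*$, so all of these inequalities are equalities.
\end{proof}

For a finite non-empty set $B\subseteq\Int^k$ and $a\in\Int^k$, we define
\[
 \nu(B,a)=|(B+a)\setminus B|\,/\,|B|\ \in[0,1].
\]
A \emph{box} is a set $\{h\in\Int^k\mid |h_j|\le H_j \ (j=1,\ldots,k)\}$,
where the $H_j$ are positive integers. The case $k>1$ is needed only in
Section~\ref{sec:vector}.

\section{Proportionality}\label{sec:prop}

In this section, we prove the main theorem. For a pre-imputation $x\neq\bw$,
we have to find a winning coalition that receives less than $\theta$.
A fractional coalition of this kind is easy to find, but rounding it changes
its weight by up to $U$. We therefore set aside a small random group of
players whose subset sums contain an interval of length $2U$.
The next three lemmas produce this group.

\begin{lemma}\label{lem:smooth}
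Let $X_1,X_2,X_3$ be independent and uniform on finite non-empty sets
$B_1,B_2,B_3\subseteq\Int^k$, and let $f(u)=\sqrt{\Pr(X_1+X_2+X_3=u)}$.
Then, for every $a\in\Int^k$,
\[
 \sum_{u\in\Int^k}(f(u+a)-f(u))^2\le\Big(\sum_{j=1}^3\nu(B_j,a)\Big)^2 .
\]
\end{lemma}

\begin{proof}
We may assume $a\ne0$. Suppose first that each $B_j$ is an arithmetic
progression with difference $a$ and length $\ell_j$, where
$\ell_1\le\ell_2\le\ell_3$. For $r\in\{2,3\}$, let $m_r(t)$ count the integer
solutions of $t_1+\cdots+t_r=t$ with $0\le t_j<\ell_j$. Then
$m_3(t)=\sum_{j=0}^{\ell_3-1}m_2(t-j)$. Since $m_2(t-j)\ge m_2(t)-j$ and
$m_2(t)\le\ell_3$, we have
\[
 m_3(t)\ge m_2(t)^2/2,\qquad m_3(t)-m_3(t-1)\le m_2(t).
\]
Hence $\sqrt{m_3(t)}-\sqrt{m_3(t-1)}\le\sqrt2$. As $m_3$ is symmetric about
its center, the same bound holds in absolute value. Fewer than
$\ell_1+\ell_2+\ell_3$ of these differences are non-zero, and so
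\begin{equation}\label{eq:prog}
 \sum_u(f(u+a)-f(u))^2
 \le\frac{2(\ell_1+\ell_2+\ell_3)}{\ell_1\ell_2\ell_3}
 =\frac{2}{\ell_1\ell_2}+\frac{2}{\ell_1\ell_3}+\frac{2}{\ell_2\ell_3}.
\end{equation}

In general, $B_j$ splits into $|(B_j+a)\setminus B_j|$ maximal progressions
with difference $a$. The length $\ell_j$ of the one containing $X_j$
satisfies $\E(1/\ell_j)=\nu(B_j,a)=:\nu_j$. The left side of~(\ref{eq:prog})
is a convex function of the law of $X_1+X_2+X_3$, because
$(\sqrt\alpha-\sqrt\beta)^2$ is convex in $(\alpha,\beta)$. Conditioning on
the three progressions therefore bounds it by
$2(\nu_1\nu_2+\nu_1\nu_3+\nu_2\nu_3)\le(\nu_1+\nu_2+\nu_3)^2$.
\end{proof}

For a single set $B$, the corresponding sum equals $2\nu(B,a)$. With three
sets it is quadratic in $\nu$, and this gain lets us use first powers in the
next lemma.

\begin{lemma}\label{lem:cover}
Let $Q\subseteq\Int^k$ be a box. Suppose that finitely many vectors
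$a_i\in\Int^k$ and numbers $\gamma_i\ge0$ satisfy
\begin{equation}\label{eq:dom}
 \di{\xi\cdot h}\le\textstyle\sum_i\gamma_i\di{\xi\cdot a_i}
 \qquad(\forall\xi\in\Real^k,\ \forall h\in Q).
\end{equation}
If finite non-empty sets $B_1,\ldots,B_6\subseteq\Int^k$ satisfy
$\sum_{j=1}^6\sum_i\gamma_i\nu(B_j,a_i)\le2^{-k}/\pi$, then
$B_1+\cdots+B_6$ contains a translate of $Q$.
\end{lemma}

\begin{proof}
Let $X=X_1+X_2+X_3$ and $f$ be as in Lemma~\ref{lem:smooth}. Put
$A_1=B_1+B_2+B_3$ and $\eta_1=\pi\sum_{j=1}^3\sum_i\gamma_i\nu(B_j,a_i)$.
Let $\hat f(\xi)=\sum_uf(u)e^{2\pi\mathrm{i}\,\xi\cdot u}$. By Parseval's
identity, $\mu=|\hat f(\xi)|^2d\xi$ is a probability measure on $[0,1]^k$, and
\begin{equation}\label{eq:pars}
 \sum_u(f(u+a)-f(u))^2=\int4\sin^2(\pi\,\xi\cdot a)\,d\mu
 \qquad(\forall a\in\Int^k).
\end{equation}
We use $16\di{t}^2\le4\sin^2(\pi t)\le4\pi\di{t}$. The lower bound,
the Cauchy--Schwarz inequality and Lemma~\ref{lem:smooth} give
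$\int\di{\xi\cdot a_i}\,d\mu\le\frac14\sum_{j=1}^3\nu(B_j,a_i)$.
Since $f$ vanishes outside $A_1$, the upper bound and~(\ref{eq:dom}) give,
for every $h\in Q$,
\[
 \Pr(X+h\notin A_1)\le\sum_u(f(u+h)-f(u))^2
 \le4\pi\int\di{\xi\cdot h}\,d\mu\le\eta_1 .
\]
By averaging, there is a point $u_1$ such that $u_1+h\notin A_1$ for at most
$\eta_1|Q|$ vectors $h\in Q$. We obtain $A_2,\eta_2,u_2$ from $B_4,B_5,B_6$
in the same way.

Fix $h'\in Q$. The number of $h\in Q$ with $h'-h\in Q$ is at least
$\prod_j(H_j+1)>2^{-k}|Q|\ge(\eta_1+\eta_2)|Q|$. One of them satisfies both
$u_1+h\in A_1$ and $u_2+h'-h\in A_2$. Thus $u_1+u_2+Q\subseteq A_1+A_2$.
\end{proof}

Next, we find six sets to which Lemma~\ref{lem:cover} applies. Fix vectors
$a_1,\ldots,a_n\in\Int^k$, a finite non-empty set $B_0\subseteq\Int^k$, and
numbers $p_1,\ldots,p_n\in[0,1/6]$. For $R\subseteq N$, let
\[
 B(R)=B_0+\big\{\textstyle\sum_{i\in T}a_i \bigm| T\subseteq R\big\}.
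\]
When $B_0=\{0\}$ and $a_i=w_i$, this is the reachable part of a layer in the
digraph of~\cite{TM}, with the players of $R$ placed first. For $t\in[0,1]$,
let $R_t$ contain each player $i$ independently with probability $tp_i$, and
put $F(t)=\E\log|B(R_t)|$.

\begin{lemma}\label{lem:growth}
If $F(1)-F(1/2)\le L$, then there are disjoint random sets
$R^1,\ldots,R^6\subseteq N$, with union $R$, such that $\Pr(i\in R)\le6p_i$
for all $i$ and
\[
 \E\sum_{j=1}^6\sum_{i\in N}p_i\,\nu(B(R^j),a_i)\le12L .
\]
\end{lemma}

\begin{proof}
The function $F$ is a polynomial, and
\[
 F'(t)=\sum_ip_i\,\E\log\frac{|B(R_t\cup\{i\})|}{|B(R_t\setminus\{i\})|}
 =\sum_ip_i\,\E\log\big(1+\nu(B(R_t\setminus\{i\}),a_i)\big).
\]
If $B'=B\cup(B+a)$, then $(B'+a)\setminus B'\subseteq(B+2a)\setminus(B+a)$,
so $\nu(B',a)\le\nu(B,a)$. Together with $\log(1+\nu)\ge\nu$ on $[0,1]$, this
gives $F'(t)\ge\sum_ip_i\,\E\,\nu(B(R_t),a_i)$. By the mean value theorem,
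$F'(t)\le2L$ for some $t\in[1/2,1]$. For this $t$, place the players
independently, putting player $i$ in each of $R^1,\ldots,R^6$ with
probability $tp_i$ and in none of them otherwise. Every $R^j$ has the law of
$R_t$.
\end{proof}

We now obtain a rounding theorem for an arbitrary point of the unit cube.

\begin{theorem}\label{thm:round}
Let $z\in[0,1]^N$ be such that $b=w\cdot z$ is an integer, and put
$v_i=\min\{z_i,1-z_i\}$. Let $D\in[2,2U]$, and suppose that
\[
 \textstyle\sum_iv_i\di{w_i/d}\ge C\log(4U/D)\qquad(\forall d\in[D,2U]).
\]
Put $s=0$ if $D=2$, and $s=\lfloor40D\rfloor$ otherwise. Given $x\in\Real^N$,
let $\lambda\in\Real$ minimize $\sum_iv_i|x_i-\lambda w_i|$, and put
$c=x-\lambda w$. Then some $y\in\{0,1\}^N$ satisfies
\[
 b\le w\cdot y\le b+6s,\qquad
 c\cdot(y-z)\le-\tfrac14\textstyle\sum_iv_i|c_i| .
\]
In particular, if $D=2$, then $z$ is a convex combination of $0$-$1$
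solutions of $w\cdot y=b$.
\end{theorem}

\begin{proof}
Put $L=\log(4U/D)\ge1$, $K=CL$, $V=\sum_iv_iw_i$ and $M=\sum_iv_i|c_i|$.
The hypothesis at $d=2U$ gives $V\ge2KU$. Hence $6s\le480U\le0.01V$.

\medskip\noindent\emph{Step 1: choosing the reserve.}
We use Lemma~\ref{lem:growth} with $k=1$, $a_i=w_i$, $p_i=v_i/300$ and
$B_0=\{-s,\ldots,0\}$. To check its hypothesis, put
$u_i=\min\{1,w_i/(s+1)\}$ and $\kappa=\max\{1,U/(s+1)\}$. The $s+1$ largest
elements of $B(R)$ are consecutive, so adding a player $i$ to $R$ creates at
least $(s+1)u_i$ new elements. Also $|B(R)|\le s+1+w(R)$. Thus
\[
 1+u(R)\le|B(R)|/(s+1)\le\kappa\,(1+u(R))\qquad(\forall R\subseteq N).
\]
Split $R_1$ into $P$ and $P'$ by fair coin tosses, so that $P$ has the law
of $R_{1/2}$. The events $i\in P$ and $i\in P'$ have equal probability, and
each is independent of $P\setminus\{i\}$. Therefore
\[
 \E\,\frac{1+u(R_1)}{1+u(P)}
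 =1+\E\sum_{i\in P'}\frac{u_i}{1+u(P)}
 =1+\E\sum_{i\in P}\frac{u_i}{1+u(P)-u_i}\le2 .
\]
By Jensen's inequality, $F(1)-F(1/2)\le\log(2\kappa)\le L$.

In Lemma~\ref{lem:growth}, we now have $\Pr(i\in R)\le v_i/50$. By Markov's
inequality, each of the three bounds
\begin{equation}\label{eq:markov}
 \sum_{j=1}^6\sum_iv_i\nu(B(R^j),w_i)\le14400L,\quad
 w(R)\le0.08V,\quad \sum_{i\in R}|c_i|\le0.08M
\end{equation}
fails with probability at most $1/4$. We fix sets satisfying all of them.

\medskip\noindent\emph{Step 2: the reserve covers an interval.}
Put $\gamma_0=0$ if $D=2$, and $\gamma_0=D/2$ otherwise. For every real $\xi$
and every integer $h$ with $|h|\le U$, we claim that
\[
 \di{\xi h}\le\gamma_0\di{\xi}+\frac1{2K}\sum_iv_i\di{\xi w_i}.
\]
We may assume $0\le\xi\le1/2$. If $\xi\le1/(2U)$, the last term equals
$\xi V/(2K)\ge\xi U$. If $1/(2U)\le\xi\le1/D$, it is at least $1/2$ by
hypothesis. If $\xi>1/D$, then $D>2$ and the first term exceeds $1/2$. This
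proves the claim, which is~(\ref{eq:dom}) for the integers
$1,w_1,\ldots,w_n$.

Each $B(R^j)$ is a union of intervals of $s+1$ integers, so
$\nu(B(R^j),1)\le1/(s+1)$. The double sum in Lemma~\ref{lem:cover} is
therefore at most
\[
 \frac{6\gamma_0}{s+1}+\frac{14400L}{2K}\le0.075+0.072<\frac1{2\pi}.
\]
As the sets $R^j$ are disjoint, there is an integer $g$ with the following
property:
\begin{equation}\label{eq:reserve}
 \mbox{for each integer $|h|\le U$, some $T\subseteq R$ has
 $0\le w(T)-(g+h)\le6s$.}
\end{equation}
In particular, $-6s\le g\le w(R)$.

\medskip\noindent\emph{Step 3: rounding.}
By the optimality of $\lambda$, there are $\sigma_i\in[-1,1]$ with
$\sigma_ic_i=|c_i|$ and $\sum_iv_i\sigma_iw_i=0$. Put
$z'_i=z_i-v_i\sigma_i/2$. Then
\[
 w\cdot z'=b,\qquad c\cdot z'=c\cdot z-M/2,\qquad v_i/2\le z_i'\le1-v_i/2 .
\]
Let $\Delta=\sum_{i\in R}w_iz'_i-g$ and $V'=\sum_{i\notin R}v_iw_i$.
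By~(\ref{eq:markov}), we have $|\Delta|\le w(R)+6s\le0.09V$ and $V'\ge0.9V$.
Hence the numbers $z''_i=z'_i+v_i\Delta/V'$ $(i\notin R)$ lie in $[0,1]$ and
satisfy
\[
 \sum_{i\notin R}w_iz''_i=b-g,\qquad
 \sum_{i\notin R}c_iz''_i\le\sum_{i\notin R}c_iz'_i+0.1M .
\]
Minimize the cost $c$ over all points of $[0,1]^{N\setminus R}$ of weight
$b-g$. An optimal vertex has at most one fractional coordinate. Round it in a
direction that does not increase the cost. This gives $y_i\in\{0,1\}$
$(i\notin R)$ of total weight $b-g-h$, where $h$ is an integer with
$|h|\le U$. On $R$, let $y$ be the indicator vector of the set $T$
in~(\ref{eq:reserve}). Then $b\le w\cdot y\le b+6s$, and
\[
 c\cdot y\le c\cdot z'+0.1M+\sum_{i\in R}|c_i|\le c\cdot z-M/4 .
\]

If $D=2$, then $w\cdot y=w\cdot z$, so $x\cdot y\le x\cdot z$. Since $x$ is
arbitrary, no hyperplane strictly separates $z$ from the $0$-$1$ solutions.
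\end{proof}

The main theorem is the case in which $z$ lies on the diagonal of the cube.

\begin{theorem}\label{thm:main}
Let $[q;w_1,\ldots,w_n]$ be a weighted voting game with $0<q<W$.
\begin{enumerate}
\item[(a)] If~(\ref{eq:main}) holds, then every pre-imputation $x$ satisfies
\[
 \varepsilon(x)\ge1-\theta+\tfrac{\delta}{8}\|x-\bw\|_1 .
\]
Hence $\varepsilon^*=1-\theta$, the least core is $\{\bw\}$, and the
nucleolus is $\bw$.
\item[(b)] Let $D\in[2,2U]$, and suppose that $\delta\rho(d)\ge C\log(4U/D)$
for all $d\in[D,2U]$. Then $0\le1-\theta-\varepsilon^*\le480D/W$, and every
$x$ in the least core satisfies $\|x-\bw\|_1\le3840D/(\delta W)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:round} to $z=(\theta,\ldots,\theta)$ and a
pre-imputation $x$, taking $D=2$ in case~(a). Here $b=q$ and $v_i=\delta$, so
$y$ is the indicator vector of a winning coalition. By the choice of
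$\lambda$,
\[
 |1-\lambda W|=|c(N)|\le\|c\|_1\le\|x\|_1=1 .
\]
Thus $0\le\lambda\le2/W$, and
$\|x-\bw\|_1\le\|c\|_1+|\lambda W-1|\le2\|c\|_1$. It follows that
\[
 x\cdot y-\theta=c\cdot(y-z)+\lambda(w\cdot y-q)
 \le-\tfrac\delta8\|x-\bw\|_1+12s/W .
\]
Both parts follow from $\varepsilon(x)\ge1-x\cdot y$ and~(\ref{eq:upper}).
\end{proof}

Condition~(\ref{eq:main}) is easy to test. The function
$\xi\mapsto\sum_i\di{\xi w_i}$ is piecewise linear, with at most $W$
breakpoints $j/(2w_i)$ in $(0,1/2]$. Sorting and sweeping them takes
$\mathrm{O}(W\log W)$ arithmetic operations. The sweep either finds an
approximate divisor or determines the least core without solving an LP.

\section{Applications and Tightness}

This section describes some games that satisfy~(\ref{eq:main}), and then
shows that the threshold cannot be lowered by more than a constant factor.

\begin{corollary}\label{cor:gcd}
Suppose that every integer $g\ge2$ fails to divide the weights of at least
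$r$ players, and that no weight occurs more than $m$ times. If
\[
 \delta r\ge4CU\log(2U)\quad\mbox{or}\quad\delta r^2\ge32CmU\log(2U),
\]
then the least core is $\{\bw\}$.
\end{corollary}

\begin{proof}
Let $d\in[2,2U]$. By Dirichlet's theorem, there is a reduced fraction $j/g$
with $1\le g\le2U$ and $|1/d-j/g|<1/(2gU)$. Since $\di{1/d}\ge1/(2U)$, we
have $g\ge2$. If $g$ does not divide $w_i$, then $\di{jw_i/g}\ge1/g$, and so
\[
 \di{w_i/d}\ge\di{jw_i/g}-1/(2g)\ge\di{jw_i/g}/2\ge1/(4U).
\]
Thus $\rho(d)\ge r/(4U)$. Moreover, a residue class modulo $g$ contains the
weights of at most $m\lceil U/g\rceil\le2mU/g$ players. Hence at most
$4\eta mU$ players satisfy $0<\di{jw_i/g}\le\eta$. Taking $\eta=r/(8mU)$
gives $\rho(d)\ge(r/2)(\eta/2)=r^2/(32mU)$. Either hypothesis now
implies~(\ref{eq:main}).
\end{proof}

For coprime weights we can take $r=m^\circ$, which gives the improvement
of~(\ref{eq:knn}) stated in the introduction. The second condition also
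covers games without any repeated weight, such as the first $n$ primes when
$n$ is large and $\delta$ is bounded away from zero.

The next result concerns perturbations of arbitrary weights. Its case
$\ell=M$ is the random model used in the experiments of~\cite{TM}.

\begin{corollary}\label{cor:noise}
Let $2\le\ell\le M$ be integers, and let
$I_1,\ldots,I_n\subseteq\{1,\ldots,M\}$ be arbitrary sets of $\ell$
consecutive integers. Draw the weights $w_i\in I_i$ uniformly and
independently. Let $0<\delta_0\le1/2$, and suppose that
\[
 \ell/M\ge192\,C\log(2M)/(\delta_0n).
\]
Then, with probability at least $1-e^{-n/64}$, the least core is $\{\bw\}$
for every quota with $\delta\ge\delta_0$.
\end{corollary}

\begin{proof}
Put $\beta=\ell/(12M)$ and fix $\xi\in[1/(2M),1/2]$. Let $h\ge1$ be the
largest integer with $h\le\ell/2$ and $h\xi\le1/2$. Then $h\ge\ell/3$ or
$h\xi>1/4$, and in both cases $\di{h\xi}\ge2\beta$. The set $I_i$ contains at
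least $\ell/2$ pairs $\{a,a+h\}$. Each pair has an element $a'$ with
$\di{\xi a'}\ge\beta$, and each element lies in at most two pairs. Thus
\begin{equation}\label{eq:quarter}
 \Pr\big(\di{\xi w_i}\ge\ell/(12M)\big)\ge1/4 .
\end{equation}
By Hoeffding's inequality, at least $n/8$ players satisfy
$\di{\xi w_i}\ge\beta$, except with probability at most $e^{-n/32}$.

Take at most $7M^2$ points of $[1/(2M),1/2]$ such that the whole interval is
within distance $\beta/(2M)$ of them. Moving $\xi$ by this distance changes
each $\di{\xi w_i}$ by at most $\beta/2$. Hence
$\rho(d)\ge n\beta/16=n\ell/(192M)$ for all $d\in[2,2M]$, except with
probability at most $7M^2e^{-n/32}$. This is at most $e^{-n/64}$, because
$n\ge384C\log(2M)$. Now apply Theorem~\ref{thm:main}(a).
\end{proof}

The size of the LP in~\cite{TM} depends on the chosen integer representation,
and a game can have several minimum-sum representations~\cite{Kur}.
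This also requires a small value of $\rho$.

\begin{corollary}\label{cor:min}
Suppose that~(\ref{eq:main}) holds with $3C$ in place of $C$. Then every
representation $[q';w'_1,\ldots,w'_n]$ of the same game by non-negative
integers satisfies $q'\ge q$ and $w'_i\ge w_i$ for all $i$.
\end{corollary}

\begin{proof}
Fix $i$. For $\beta\in\{0,1\}$ and $b\in\{q-1,q\}$, put $z_i=\beta$ and
$z_j=(b-\beta w_i)/(W-w_i)$ for $j\ne i$. Then $w\cdot z=b$. Since
$\delta W\ge4U$, we have $v_j\ge\delta/2$ for $j\ne i$. Hence
$\sum_jv_j\di{w_j/d}\ge\frac\delta2(\rho(d)-\frac12)\ge C\log(2U)$ for all
$d\in[2,2U]$. By Theorem~\ref{thm:round}, $z$ is a convex combination of
coalitions of weight $b$. They win if $b=q$ and lose if $b=q-1$. With
$\kappa=w'(N\setminus\{i\})/(W-w_i)$, we obtain
\[
 \kappa q\ge q',\qquad w'_i+\kappa(q-w_i)\ge q',\qquad \kappa(q-1)\le q'-1 .
\]
The first and third inequalities give $\kappa\ge1$, and then the third gives
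$q'\ge q$. The second and third give $w'_i\ge\kappa(w_i-1)+1\ge w_i$.
\end{proof}

We turn to lower bounds. The first one shows that a sufficiently small
rounding error is an actual obstruction.

\begin{proposition}\label{prop:nec}
If $\varepsilon^*=1-\theta$, then $\theta\rho(d)\ge\di{q/d}$ and
$(1-\theta)\rho(d)\ge\di{(W-q)/d}$ for all $d>0$. Consequently, if
$\varepsilon^*=1-q/W$ holds for $U+1$ consecutive quotas $q\le\delta_0W$,
then $\rho(d)\ge1/(4\delta_0)$ for all $d\in[2,2U]$.
\end{proposition}

\begin{proof}
By~(\ref{eq:upper}), $\bw$ is in the least core and $q^*=q$. The random
coalition in Lemma~\ref{lem:dual} satisfies
$\di{q/d}\le\sum_{i\in S}\di{w_i/d}$. Taking expectations gives the first
inequality, and using $N\setminus S$ gives the second. For $U+1$ consecutive
quotas, the numbers $q/d$ advance in steps of at most $1/2$ over a total
length of at least $1/2$. So one of them satisfies $\di{q/d}\ge1/4$.
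\end{proof}

This necessary condition differs from~(\ref{eq:main}) by a factor of order
$\log U$. The next theorem shows that this factor is needed
in~(\ref{eq:main}), for every size of $\delta$.

\begin{theorem}\label{thm:tight}
There are constants $c_0>0$ and $M_0$ with the following property. For all
integers $M\ge M_0$ and $m\ge1$, there are weights in $\{M+1,\ldots,2M\}$
such that, for every quota with $1/(4m)\le\delta\le1/(2m)$,
\[
 \rho(d)\ge c_0\log(2U)/\delta\qquad(\forall d\in[2,2U]),
\]
and yet $\bw$ is not in the least core.
\end{theorem}

\begin{proof}
Put $t=\lfloor(\log M)/10\rfloor$. We show in Appendix~\ref{app} that, for
large $M$, there are $\omega_1,\ldots,\omega_t\in\{M+1,\ldots,2M\}$ such that
\begin{enumerate}
\item[(i)] $r\cdot\omega\ne0$ for all $r\in\Int^t$ with $0<\|r\|_1\le4t$;
\item[(ii)] $\sum_j\di{\xi\omega_j}\ge c_1t$ for all $\xi\in[1/(4M),1/2]$,
where $c_1>0$ is an absolute constant.
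\end{enumerate}
Take $m$ players of each weight $\omega_j$. By~(ii), we have
$\delta\rho(d)\ge c_1t/4$, which gives the claimed bound on $\rho$.

Put $\Omega=\sum_j\omega_j=W/m$. Then $tM<\Omega\le2tM$ and
$\Omega/4\le\delta W\le\Omega/2$. Suppose that $\bw$ is in the least core,
and take $S$ from Lemma~\ref{lem:dual}. Let $T=S$ if $\theta\le1/2$, and
$T=N\setminus S$ otherwise. The set $T$ has a constant weight $\tau$ and
contains each player with probability $\tau/W$. Since $q\le q^*<q+2M$, we have
$|\tau-\delta W|<2M$. For $t\ge8$, this gives $0<\tau<\Omega$ and hence
$|T|<2t$. By~(i), the number of players of weight $\omega_1$ in $T$ is the
same in every outcome. Its expectation is $m\tau/W=\tau/\Omega$, which lies
strictly between $0$ and $1$. This is a contradiction.
\end{proof}

\section{Vector Weighted Voting Games}\label{sec:vector}

In this section, we consider the intersection of $k$ weighted voting games
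$[q_j;w_{j1},\ldots,w_{jn}]$, in which a coalition wins if it wins in all $k$
games. Let $W_j$, $U_j$ and $\bw^{\,j}$ be the total weight, the largest
weight and the normalized weight vector of the $j$th game. We put
$a_i=(w_{1i},\ldots,w_{ki})$ and
\[
 \theta=\max_j\,q_j/W_j,\qquad J=\{j\mid q_j/W_j=\theta\},\qquad
 \delta=\min\{\theta,1-\theta\}.
\]

\begin{theorem}\label{thm:vector}
Suppose that $\theta<1$, and that
\[
 \delta\sum_{i\in N}\di{\xi\cdot a_i}\ \ge\ 2^kk^2C\sum_{j=1}^k\log(W_j+1)
\]
for every $\xi\in\Real^k$ with $\max_jU_j\di{\xi_j}\ge1/(2k)$. Then the least
core value of the intersection is $1-\theta$, and its least core is the
convex hull of $\{\bw^{\,j}\mid j\in J\}$.
\end{theorem}

\begin{proof}
Every point of this convex hull pays at least $\theta$ to every winning
coalition. So it suffices to show that a pre-imputation $x$ always has
$\varepsilon(x)\ge1-\theta$, with equality only if it lies in the hull.

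Put $L=\sum_j\log(W_j+1)$ and $K=2^kk^2CL$. For $\xi\in\Real^k$, put
$|\xi|_*=\max_jU_j|\xi_j|$ and $\Psi(\xi)=\delta\sum_i|\xi\cdot a_i|$.
If $|\xi|_*\le1/(2k)$, then $|\xi\cdot a_i|=\di{\xi\cdot a_i}$ for all $i$.
The hypothesis at $|\xi|_*=1/(2k)$ and homogeneity give
\begin{equation}\label{eq:norm}
 \Psi(\xi)\ge2kK|\xi|_*\qquad(\forall\xi\in\Real^k).
\end{equation}
Let $Q$ be the box with $H_j=kU_j$. Then~(\ref{eq:dom}) holds with
$\gamma_i=k\delta/(2K)$. To see this, reduce $\xi$ to $[-1/2,1/2]^k$.
If $|\xi|_*\le1/(2k)$, use $|\xi\cdot h|\le k^2|\xi|_*$ and~(\ref{eq:norm}).
Otherwise the right side of~(\ref{eq:dom}) is at least $1/2$.

Let $\lambda\in\Real^k$ minimize $\sum_i|x_i-\lambda\cdot a_i|$. Put
$c_i=x_i-\lambda\cdot a_i$ and $M=\delta\|c\|_1$. Define $b\in\Int^k$ by
\[
 b_j=\begin{cases}
 \lfloor\theta W_j\rfloor+1&(\lambda_j<0),\\
 \lceil\theta W_j\rceil-1&(\lambda_j\ge0,\ j\notin J),\\
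 q_j&(\lambda_j\ge0,\ j\in J),
 \end{cases}
\]
and put $e_j=b_j-\theta W_j$. Then $b_j\ge q_j$, $|e_j|\le1$ and
$\lambda_je_j\le0$. We construct a coalition whose weight vector is exactly
$b$.

By~(\ref{eq:norm}), $\Psi$ is a norm. Choose $\xi^1,\ldots,\xi^k$ in its unit
ball with the largest absolute determinant. By Cramer's rule, the coordinates
of any $\xi$ in this basis are at most $\Psi(\xi)$ in absolute value. Apply
Lemma~\ref{lem:growth} with $B_0=\{0\}$ and $p_i=\delta/(300k)$; its
hypothesis holds because $0\le F\le L$. By Markov's inequality, as
in~(\ref{eq:markov}), we can fix sets with
\[
 \sum_{j=1}^6\sum_i\delta\,\nu(B(R^j),a_i)\le14400kL,\qquad
 \sum_{j=1}^k\sum_{i\in R}|\xi^j\cdot a_i|\le0.08,
\]
and $\sum_{i\in R}|c_i|\le0.08M$. The first bound makes the double sum in
Lemma~\ref{lem:cover} at most $0.072\cdot2^{-k}$. So $B(R)\supseteq g+Q$ for
some $g=\sum_{i\in R}y^0_ia_i$ with $y_i^0\in\{0,1\}$. The second bound gives
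$\sum_{i\in R}|\xi\cdot a_i|\le0.08\Psi(\xi)$ for all $\xi$.

By the optimality of $\lambda$, there are $\sigma_i\in[-1,1]$ with
$\sigma_ic_i=|c_i|$ and $\sum_i\sigma_ia_i=0$. Put
$z'_i=\theta-\delta\sigma_i/2$ and
\[
 \Delta=b-g-\sum_{i\notin R}z'_ia_i=e+\sum_{i\in R}(z'_i-y^0_i)a_i .
\]
Since $|\xi\cdot e|\le k|\xi|_*\le\Psi(\xi)/(2K)$, we have
\[
 |\xi\cdot\Delta|\le0.09\Psi(\xi)\le0.1\,\delta\sum_{i\notin R}|\xi\cdot a_i|
 \qquad(\forall\xi\in\Real^k).
\]
By the separation theorem, $\Delta=\sum_{i\notin R}\tau_ia_i$ for some
$|\tau_i|\le0.1\delta$. The point $(z'_i+\tau_i)_{i\notin R}$ lies in the
unit cube and has weight vector $b-g$. Among all such points, take a vertex
of minimum cost $c$. It has at most $k$ fractional coordinates. Rounding them
without increasing the cost gives a weight vector $b-g-h$ with $h\in Q$, and
a subset of $R$ supplies the missing $g+h$. The resulting coalition $S$ has
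weight vector $b$, so it wins. It also satisfies
$c(S)\le c\cdot z'+0.18M\le\theta c(N)-M/4$. Therefore
\[
 x(S)-\theta=c(S)-\theta c(N)+\lambda\cdot e
 \le-M/4+\textstyle\sum_j\lambda_je_j\le0 .
\]
Thus $\varepsilon(x)\ge1-\theta$. Equality forces $c=0$ and $\lambda_je_j=0$
for all $j$. By the definition of $b$, this means that $\lambda\ge0$ and that
$\lambda_j=0$ for $j\notin J$. Then $x=\sum_{j\in J}\lambda_jW_j\bw^{\,j}$,
and the coefficients sum to $x(N)=1$.
\end{proof}

\section{Conclusion}

We have shown that the least core of a weighted voting game with $0<q<W$ is
the single point $\bw$ unless the weights have an approximate divisor, and
that $\delta^{-1}\log U$ is the correct order of the threshold in this
statement. This accounts, in large games, for the proportionality observed by
Tanaka and Matsui. Under an analogous hypothesis, the least core of an
intersection of games is the convex hull of the normalized weight vectors
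with the largest relative quota.

We have not optimized the constant $C$, and the experiments in~\cite{TM}
suggest that a much smaller value may suffice. It remains open to find a
version of the criterion that applies to voting bodies with a few dozen
members, and to determine the correct dependence on $k$ in
Theorem~\ref{thm:vector}.

\appendix
\section{Construction of the Weights in Theorem~\ref{thm:tight}}\label{app}

Draw $\omega_1,\ldots,\omega_t$ uniformly and independently from
$\{M+1,\ldots,2M\}$, and recall that $2^{10t}\le M<2^{10t+10}$. We show that
(i) and (ii) hold with probability tending to $1$ as $M\to\infty$.

There are at most $2^t\binom{5t}{t}\le2^{6t}$ vectors $r\in\Int^t$ with
$\|r\|_1\le4t$. Each non-zero one satisfies $r\cdot\omega=0$ with probability
at most $1/M$. Thus (i) fails with probability at most $2^{-4t}$.

For (ii), put $H=5\cdot2^{26}$, and take a grid of spacing $1/(16HM)$ in
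$[1/(4M),1/2]$. It has $\mathrm{O}(2^{10t})$ points. Call a grid point $\xi$
\emph{exceptional} if $\di{h\xi}<H/M$ for some integer $1\le h<H$. Such a
point is within $H/M$ of a fraction with denominator below $H$, so there are
only $\mathrm{O}(1)$ of them. Inequality~(\ref{eq:quarter}), applied to an
interval of $M$ integers in $\{1,\ldots,2M\}$, gives
$\Pr(\di{\xi\omega_j}\ge1/24)\ge1/4$. Hence an exceptional point satisfies
$\sum_j\di{\xi\omega_j}\ge t/192$, except with probability at most
$e^{-t/32}$.

For any other grid point and $0<|h|<H$, summing a geometric series gives
\[
 |\E\,e^{2\pi\mathrm{i}h\xi\omega_j}|\le\frac1{2M\di{h\xi}}\le\frac1{2H}.
\]
The Fej\'er kernel $G(u)=\sum_{|h|<H}(1-|h|/H)e^{2\pi\mathrm{i}hu}$ therefore
satisfies $\E\,G(\xi\omega_j)\le2$. It is non-negative, and it is at least
$4H/\pi^2$ when $\di{u}\le1/(2H)$. Thus
$\Pr(\di{\xi\omega_j}\le1/(2H))\le5/H$. The probability that this happens for
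at least $t/2$ indices $j$ is at most $2^t(5/H)^{t/2}=2^{-12t}$.

By the union bound, with probability tending to $1$, every grid point
satisfies $\sum_j\di{\xi\omega_j}\ge t/(4H)$. This sum is $2Mt$-Lipschitz in
$\xi$, so (ii) holds with $c_1=1/(8H)$.

\end{document}
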